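# Separating Peer Influence from Latent Homophily in Directed Networks by Reversing Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent homophily confounds observational estimates of social influence. Controlling for estimated latent locations removes the bias only asymptotically, and only when degrees grow. We show that directed networks admit an exact remedy. We assume that affinity between people is symmetric, although sociability and popularity may vary freely, and that each outcome is bounded and depends on the directions of ties only through whom that person names. The latent attributes, the dependence among undirected ties, and the response functions are otherwise arbitrary.

Any cycle of unreciprocated ties can then be reversed without changing the network's probability. From this we obtain finite-sample confidence intervals for a data-dependent weighted average of individual influence effects, which equals the usual coefficient in linear models.

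Let $N$ count the networks reachable by such reversals. With bounded degrees and non-degenerate baseline behavior, our error is of order $(\log N)^{-1/2}$. In the worst case over confounders, no estimator improves on this by more than a factor of order $(\log n)^{3/2}$ on any such $n$-node network. Under these conditions the linear coefficient is uniformly consistently estimable if and only if the number of cycles diverges. In nomination surveys with diffuse choices and bounded differences in popularity, the rate is $n^{-1/2}$ once everyone names a friend and a positive fraction name at least two.

## 1 Introduction: Homophily, Influence and the Direction of Ties

Friends behave alike partly because they influence each other, and partly because similar people become friends. When the similarity is unobserved, the two explanations generally cannot be told apart (Shalizi and Thomas, 2011). McFowland and Shalizi (2023) proposed letting the network supply the missing control. If ties follow a block model or a latent space model, and degrees are large, one can estimate each node's location and add it to a linear regression. They also noted that a *sufficient* summary of the latent locations would remove the bias outright, and doubted that estimated locations are sufficient.

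An older proposal used the direction of ties. Christakis and Fowler (2007) reasoned that if $i$ names $j$ but $j$ does not name $i$, then homophily should work equally in both directions, while influence should run from $j$ to $i$. Anagnostopoulos, Kumar and Mahdian (2008) built an edge-reversal test on this idea. Shalizi and Thomas (2011, §2.2) and Lyons (2011) refuted it: people who are named can differ systematically from people who name them, and this alone creates the asymmetry.

Each proposal supplies what the other lacks. Suppose $i$ names $j$, $j$ names $k$, and $k$ names $i$. Reversing all three nominations leaves the same pairs connected, and leaves everyone sending and receiving as many nominations as before. If affinity is symmetric, the two configurations are equally likely, whatever the three people's attributes and however popular they are. Yet each person names a different friend in the two. So there is a sufficient summary, namely the undirected network together with the out-degrees, and conditioning on it leaves the cycles randomly oriented.

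This observation is elementary. The difficulty is to determine how much it reveals. Cycles in sparse networks can be long and heavily overlapping, so the directions of ties are strongly dependent, and a cycle through a million nodes contributes only one random bit. We prove three things, under symmetric affinity and bounded outcomes that respond to directions only through one's own nominations.

1. The remaining randomness can be converted into a sequence of fair coin tosses, one for each of a set of people. This gives valid confidence intervals at every sample size, for nonlinear and heterogeneous responses (Theorem 1).
2. On every bounded-degree network with non-degenerate baseline behavior, the effective sample size is $\log N$ up to logarithmic factors, where $N$ counts the networks reachable by reversing cycles. The linear influence coefficient is uniformly consistently estimable exactly when the number of cycles diverges (Theorems 2 and 3, Corollary 1).
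3. In nomination surveys with diffuse choices and bounded differences in popularity, $\log N$ is proportional to $n$ once everyone names a friend and a positive fraction name at least two. With non-degenerate baseline behavior, influence is then estimable at the parametric rate, although each person names only boundedly many friends (Theorem 4).

To our knowledge, this is the first form of the directional argument that is provably valid under unequal popularity, and the first determination of its statistical limits.

Section 2 gives the setting. Section 3 states the results, and Section 4 discusses earlier work and limitations. The proofs are in Section 5.

## 2 Setting and Assumptions

There are $n$ nodes. We write $A_{ij}=1$, or $i\to j$, when $i$ names $j$, and set $A_{ii}=0$. The **list** of node $i$ is $S_i=S_i(A)=\{j:A_{ij}=1\}$, and its out-degree is $o_i=|S_i|$. A tie is **one-way** if it is not reciprocated. Let $d_i$ be the number of one-way ties at $i$, in either direction. Define

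$$T=T(A)=(A+A^\top,\ o_1,\dots,o_n).$$

Thus $T$ records which pairs are connected, which ties are mutual, and all in- and out-degrees.

Each node has an observed baseline behavior $X_i\in[0,1]$ and a later observed outcome

$$Y_i=y_i(S_i),\qquad y_i(S)\in[0,1].$$

Here $y_i(S)$ is the outcome that $i$ would have with list $S$, holding $T$ fixed. The **exposure** of a list is $\bar X(S)=|S|^{-1}\sum_{j\in S}X_j$, with $\bar X(\emptyset)=0$.

Let $U$ collect $X$, all latent attributes of nodes and pairs, and all outcome noise. Its distribution is unrestricted. The functions $y_i$ may depend in any way on $U$ and $T$. A special case is the linear model

$$y_i(S)=g_i+\beta\,\bar X(S),\tag{1}$$

where $g_i$ is any function of $(U,T)$. This has the form of one transition of McFowland and Shalizi's model, with $g_i$ absorbing the node's own past behavior, its latent location and its noise.

**Assumption 1 (symmetric affinity).** $\Pr(A=a\mid U)$ depends on $a$ only through $T(a)$.

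**Assumption 2 (baseline variation).** For some $\sigma>0$ and every $j$, almost surely $\operatorname{Var}(X_j\mid T,X_1,\dots,X_{j-1})\ge\sigma^2$.

Our intervals are valid without Assumption 2. It is used only to show that they are short. It holds, for example, if the $X_j$ are independent of each other and of the network given the latent attributes, with conditional variances at least $\sigma^2$.

### 2.1 Discussion of the Setting

Let $\Omega$ be the set of networks with the same value of $T$ as $A$, and let $N=|\Omega|$. Call a set of one-way ties **balanced** if equally many of them enter and leave each node. The members of $\Omega$ are exactly the networks obtained from $A$ by reversing a balanced set.

By a **cycle** we mean a simple directed cycle of one-way ties. Every balanced set is a union of cycles with no ties in common. So if $A$ has $z$ cycles,

$$1+z\le N\le 2^z.\tag{2}$$

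Because $y_i$ may depend on $T$, the setting allows environments shared by friends, effects of popularity, and influence that ignores direction. All of these are treated as confounding. What we estimate is the effect of naming someone rather than being named by them. In model (1), where influence runs only from the named to the namer, that is the whole effect.

### 2.2 The Latent Location Setting

Suppose that directed ties are independent given $U$, with

$$\operatorname{logit}\Pr(A_{ij}=1\mid U)=k(C_i,C_j)+\alpha_i+\gamma_j.\tag{3}$$

Here $k$ is any symmetric function on any latent space, $\alpha_i$ is sociability and $\gamma_j$ is popularity. The likelihood involves $A$ only through $A+A^\top$ and the degrees, so Assumption 1 holds.

This covers directed block models with symmetric affinities and the distance models of Hoff, Raftery and Handcock (2002). The location $C_i$ may include $X_i$, so people may select on the behavior itself. The likelihood may also be multiplied by any function of $A+A^\top$, which allows reciprocity and undirected triadic closure.

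### 2.3 The Nomination Setting

Many surveys ask for a fixed number of names. In the **nomination model**, $U$ determines the numbers $o_i$ and a symmetric non-negative matrix $w$ with zero diagonal. Given $U$, the lists are independent, with

$$\Pr(S_i=S\mid U)\ \propto\ \prod_{j\in S}w_{ij},\qquad |S|=o_i.\tag{4}$$

Assumption 1 again holds. Popularity is included, since choosing with weights $k_{ij}b_j$ is the same as choosing with $w_{ij}=k_{ij}b_ib_j$.

Shalizi and Thomas's counterexample to the directional test has this form. In it, $o_i=1$, $k_{ij}$ indicates acquaintance, and $b_j$ favors people near the median of the latent trait.

## 3 Control of Confounding

We first record that $T$ is the right thing to condition on.

**Lemma 1.** *(a) Under Assumption 1, given $(U,T)$, the network $A$ is uniform on $\Omega$.*

*(b) In model (3) with $C_i\in\mathbb R$ and $k(c,c')=-|c-c'|$, every statistic that is sufficient for $(C,\alpha,\gamma)$ determines $T$. In the undirected model with independent ties and log-odds $-|C_i-C_j|$, every statistic that is sufficient for $C$ determines $A$.*

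Part (b) supports McFowland and Shalizi's doubt in the undirected case, where a sufficient statistic leaves no variation in the network. In the directed case it leaves $N$ equally likely possibilities.

To use them, we reveal the lists one at a time, and pair each with a list that was just as likely. Set $\Omega_0=\Omega$. For $k=1,2,\dots$, as long as $|\Omega_{k-1}|\ge2$, do the following.

1. Let $q_i$ be the probability that two independent uniform draws from $\Omega_{k-1}$ give node $i$ different lists. Choose a node $i_k$ with $q_{i_k}\ge\frac12\max_i q_i$, by a rule that uses only $\Omega_{k-1}$ and independent random numbers.
2. Draw a network uniformly from $\Omega_{k-1}$, and let $S_k'$ be its list for $i_k$.
3. Let $\Omega_k$ consist of the members of $\Omega_{k-1}$ in which $i_k$ has its observed list $S_{i_k}$.

No node is chosen twice, so the procedure stops after $K\le n$ steps. Put

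$$Z_k=\bar X(S_{i_k})-\bar X(S_k'),\qquad V=\sum_{k\le K}Z_k^2.$$

Our estimator and its target are

$$\hat\tau=\frac1V\sum_{k\le K}Z_k\,(2Y_{i_k}-1),\qquad \tau=\frac1V\sum_{k\le K}Z_k\,\{y_{i_k}(S_{i_k})-y_{i_k}(S_k')\}.\tag{5}$$

If $V=0$, we count the error as infinite and report the whole line as our interval.

The target is an average, with weights $Z_k^2/V$, of individual causal effects per unit of exposure:

$$\frac{y_{i_k}(S_{i_k})-y_{i_k}(S_k')}{\bar X(S_{i_k})-\bar X(S_k')}.$$

The people, lists and weights in this average are random, but the analyst knows them. In the linear model (1), $\tau=\beta$ exactly.

**Theorem 1.** *(a) Under Assumption 1, for every $n$ and all $x,v>0$,*

$$\Pr(|\hat\tau-\tau|\ge x,\ V\ge v\mid U,T)\le 2e^{-x^2v/2}.$$

*For $0<\alpha<1$, the interval*

$$\hat\tau\ \pm\ \frac1V\sqrt{(V+1)\log\frac{V+1}{\alpha^2}}$$

*covers $\tau$ with probability at least $1-\alpha$, given $(U,T)$.*

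*(b) Suppose instead that the law $P$ of $(U,A)$ has $\mathrm{KL}(P\,\|\,P_0)\le D$ for some law $P_0$ satisfying Assumption 1. Then*

$$P(|\hat\tau-\tau|\ge x,\ V\ge v)\le\frac{2(D+\log3)}{x^2v}.$$

Part (a) places no restriction on degrees or on the latent space. Part (b) shows how the guarantee degrades when symmetry fails.

For example, suppose $o_i\le m$ and the weights in (4) are replaced by $w_{ij}e^{\kappa_{ij}}$, with arbitrary asymmetric $|\kappa_{ij}|\le\kappa$. Each list's law is then tilted by a function bounded by $m\kappa$, so we may take $D=nm^2\kappa^2/2$. On the event $V\ge cn$, the error is $O_P(n^{-1/2}+\kappa)$.

### 3.1 Control of Confounding with Bounded Degrees

Theorem 1 would be of little use if $V$ were typically small. In fact $V$ is at least proportional to the entropy $\log N$, however the cycles overlap.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Condition on any value of $T$ with $N\ge2$, $o_i\le m$ and $d_i\le\Delta$ for all $i$. There are constants $c,C>0$, depending only on $m,\Delta,\sigma$, such that*

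$$\Pr(V<c\log N\mid T)\le\frac{C}{\log N}.$$

*Consequently, for every $x>0$,*

$$\Pr\Big(|\hat\tau-\tau|\ge\frac{x}{\sqrt{\log N}}\ \Big|\ T\Big)\le 2e^{-cx^2/2}+\frac{C}{\log N}.$$

One might hope to do much better, since every node on a long cycle has an outcome of its own. The next theorem rules this out on every network, even when the response is known to be linear.

**Theorem 3.** *Fix any value of $T$ with $o_i\le m$ for all $i$, and any distribution for $X$ on $[0,1]^n$. Let $\rho=1$ if $N=1$, and otherwise let*

$$\rho=\max\Big\{\frac1{\sqrt n},\ \frac{1}{\sqrt{\log N}\,\{\log\min(n,N)\}^{3/2}}\Big\}.$$

*For every estimator $\tilde\beta$, there is a linear model (1) satisfying Assumption 1, with this $T$ and this distribution of $X$, under which*

$$\Pr(|\tilde\beta-\beta|\ge c\rho)\ge\tfrac14.$$

*Here $c>0$ depends only on $m$. If $m=1$ and $N\ge2$, one may take $\rho=(\log N)^{-1/2}$.*

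Together these give an exact criterion that can be read off the observed network.

**Corollary 1.** *Take any sequence of directed networks with uniformly bounded in- and out-degrees, and fix $0<\sigma\le\frac12$. For each network, consider all linear models (1) that have its value of $T$ and satisfy Assumptions 1 and 2. A uniformly consistent estimator of $\beta$ exists if and only if the number of cycles tends to infinity. In that case $\hat\tau$ is one.*

*Note:* A preference for transitive over cyclic triangles violates Assumption 1. To allow it, add to $T$ the directions of all ties that lie in triangles of the undirected network, and count only cycles that avoid those ties. Theorems 1–3 hold for this enlarged $T$ with the same proofs, which treat the fixed ties as they treat mutual ones.

### 3.2 Control of Confounding in Nomination Surveys

It remains to see how large $N$ is in survey data. We consider model (4), with $w$ scaled so that

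$$1\le\sum_jw_{ij}\le B\quad\text{and}\quad 1\le o_i\le m\qquad\text{for all }i.\tag{6}$$

The first condition bounds differences in overall popularity.

**Theorem 4.** *Fix $m$, $B$ and $\theta>0$, and suppose (4) and (6) hold.*

*(a) There are constants $\varepsilon,c>0$, depending only on $m,B,\theta$, with the following property. If all $w_{ij}\le\varepsilon$ and at least $\theta n$ nodes have $o_i\ge2$, then $\Pr(\log N\ge cn)\to1$. If Assumption 2 also holds with a fixed $\sigma$, then $\Pr(V\ge c'n)\to1$ for some $c'>0$, and*

$$\hat\tau-\tau=O_P(n^{-1/2}),$$

*uniformly over these models. This rate cannot be improved uniformly over linear responses.*

*(b) Suppose instead that every $o_i=1$ and all $w_{ij}\le B/n$. Then every estimator of $\beta$ has error at least $c/\sqrt{\log n}$ with probability at least $\frac14$, under some linear response (1). Here $c>0$ depends only on $B$.*

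For large $n$, part (a) covers every symmetric affinity kernel and popularity function bounded above and away from zero, with no smoothness or rank condition. Since $\varepsilon$ does not shrink with $n$, it also covers clustered and spatial networks in which each person chooses from a large but bounded pool.

Part (b) uses confounders $g_i$ that depend on the undirected network, as shared environments can. Against such confounders, obtaining a second name from a fixed fraction of respondents changes the attainable rate from logarithmic to parametric.

*Note:* The procedure can be run in polynomial time. Orientations with prescribed out-degrees reduce to bipartite perfect matchings, by matching ties to the outgoing slots of their endpoints (Mihail and Winkler, 1996). These can be sampled to within total variation $\eta$ in time polynomial in $n$ and $\log(1/\eta)$ (Jerrum, Sinclair and Vigoda, 2004). By Lemma 3 below, it suffices to estimate each $q_i$ to within $1/(100m)$, where $m$ is the largest out-degree. The approximations can be made to change our probability bounds by at most $1/n$.

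## 4 Discussion

We have shown that a directed network with symmetric affinity contains a randomized experiment. For bounded degrees, we have determined the size of that experiment up to logarithmic factors.

Most work since McFowland and Shalizi learns about latent attributes from the network (Johnsson and Moon, 2021; Auerbach, 2022; Cristali and Veitch, 2022; Hayes and Levin, 2026). This requires the network to be highly informative about each node. Egami and Tchetgen Tchetgen (2024) instead use negative controls and a completeness condition. Jochmans (2023) constructs instruments under conditions that exclude interdependent tie formation. Clark (2026) avoids a parametric model of tie formation, and obtains sensitivity bounds. Our assumptions are not nested with theirs. We need directed ties and symmetry, and in return obtain finite-sample inference at bounded degree, with arbitrary latent attributes and no auxiliary variables.

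Several of our ingredients are borrowed. Conditioning on a sufficient statistic for the assignment mechanism is due to Rosenbaum (1984). The sufficiency of degrees for sender and receiver effects goes back to Holland and Leinhardt (1981), and Pelican and Graham (2020) use degree-preserving switches to test models of network formation. Comparing realized with counterfactual exposures follows Borusyak and Hull (2023), and Basse et al. (2024) give randomization tests for experimentally assigned peers. The inequalities in Theorem 1(a) use the methods of de la Peña (1999) and de la Peña, Klass and Lai (2004). The prior in Theorem 3 adapts the binary-tree construction of Dwork et al. (2010).

The results have the following limitations.

1. Ties must be directed, and affinity must be symmetric or nearly so. Symmetry can be checked against observed covariates, by comparing $A$ with uniform draws from $\Omega$. It cannot be verified for latent attributes.
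2. Influence that flows equally in both directions is not estimated.
3. Baseline behavior may affect the ties, but must not have been affected by their current directions. Outcomes must depend on directions only through one's own list. The theory therefore concerns one step of influence after nominations are made.
4. We estimate the effect of naming different people. Attributing it to their behavior $X$, rather than to their other traits, needs a restriction such as (1).
5. Our constants are far from optimal, and we report no simulations. The interval in Theorem 1 does not involve those constants.

## 5 Proofs

Logarithms are natural, and $L=\log N$.

### Proof of Lemma 1

Part (a) restates Assumption 1.

For (b), all networks have positive probability. So two networks $a,a'$ with the same value of a sufficient statistic have a likelihood ratio that does not depend on the parameters. In the directed model, varying $\alpha_i$ shows that their out-degrees agree. Varying $C$ shows that

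$$\sum_{i<j}(a_{ij}+a_{ji}-a'_{ij}-a'_{ji})\,|C_i-C_j|$$

is constant. At a point where $C_i=C_j$ and no other coordinates coincide, only the $(i,j)$ term can fail to be differentiable. Its coefficient must therefore vanish. The same argument in the undirected model gives $a_{ij}=a'_{ij}$. ∎

### Proof of Theorem 1

Condition on $U$, $T$ and the random numbers of the selection rule. Given the first $k-1$ pairs of lists, $A$ is uniform on $\Omega_{k-1}$. This follows from Lemma 1, because the earlier draws depend on $A$ only through the lists already revealed. So $S_{i_k}$ and $S_k'$ are conditionally independent and identically distributed.

By (5), $\hat\tau-\tau=M/V$, where $M=\sum_k\xi_k$ and

$$\xi_k=Z_k\{y_{i_k}(S_{i_k})+y_{i_k}(S_k')-1\}.$$

Set $\xi_k=Z_k=0$ for $K<k\le n$. Exchanging the two lists changes the sign of $\xi_k$ and preserves $Z_k^2$. Also $|\xi_k|\le|Z_k|$. Hence, for every real $\lambda$,

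$$\mathbb E\big[e^{\lambda\xi_k-\lambda^2Z_k^2/2}\mid\text{past}\big]=\mathbb E\big[\cosh(\lambda\xi_k)\,e^{-\lambda^2Z_k^2/2}\mid\text{past}\big]\le1.$$

Multiplying over $k$ gives

$$\mathbb E\,e^{\lambda M-\lambda^2V/2}\le1.\tag{7}$$

On the event $\{M\ge xV,\ V\ge v\}$, the exponent with $\lambda=x$ is at least $x^2v/2$. Markov's inequality, applied for both signs, gives the first bound.

Integrating (7) against a standard normal law for $\lambda$ gives

$$\mathbb E\Big[(1+V)^{-1/2}\exp\frac{M^2}{2(1+V)}\Big]\le1.$$

Markov's inequality now gives the interval.

For (b), let $\mathcal E$ be the event in question and $\lambda=x^2v/2$. Running the same procedure under both laws does not change their divergence. The variational inequality for relative entropy and part (a) give

$$\lambda P(\mathcal E)\le D+\log\{1+e^\lambda P_0(\mathcal E)\}\le D+\log3.\qquad∎$$

### Two lemmas on balanced sets

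Fix $a\in\Omega$. A **circulation** assigns a number $x_f\ge0$ to each one-way tie $f$ of $a$, so that the totals entering and leaving each node $v$ have a common value $s_v$. When $f$ leaves $v$ and $s_v>0$, put $p_f=x_f/s_v$. We measure the branching of $x$ by

$$H_v=\sum_{f\text{ leaving }v}x_f\log(1/p_f),\qquad H=\sum_vH_v,$$

where terms with $x_f=0$ vanish.

We use an inequality of Gurvits (2011), derived from Schrijver (1998); see also Anari and Rezaei (2019). Let $\varphi(t)=-t\log t+(1-t)\log(1-t)$. If $\Gamma$ is a square $0$–$1$ matrix, and $Q$ is a doubly stochastic matrix that vanishes wherever $\Gamma$ does, then

$$\log\operatorname{per}\Gamma\ \ge\ \sum_{i,j}\varphi(Q_{ij}).\tag{8}$$

**Lemma 2.** *If a circulation has $s_v\le s$ for all $v$, then $H\le6sL$.*

*Proof.* Since $H$ scales linearly with $x$, we may assume $s=1/3$. Let $\Gamma$ be the identity plus the adjacency matrix of the one-way ties. Its permanent counts collections of node-disjoint cycles, so it is at most $N$.

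Let $Q$ have entry $x_f$ at each one-way tie $f$, and diagonal entries $1-s_v$. It is doubly stochastic. Since $\varphi(1-t)=-\varphi(t)$, inequality (8) gives

$$L\ge\sum_v\Big\{\sum_{f\text{ leaving }v}\varphi(x_f)-\varphi(s_v)\Big\}.$$

The function $\varphi(t)+\frac12t\log t$ vanishes at $0$. Its second derivative is $-\frac1{2t}+\frac1{1-t}$, which is non-positive on $(0,\frac13]$. It is therefore subadditive on $[0,\frac13]$. So the term for $v$ is at least $H_v/2$, and $H\le2L$. ∎

**Lemma 3.** *Suppose $N\ge2$ and all out-degrees are at most $m$. Then there is a node whose lists in two independent uniform draws from $\Omega$ differ with probability at least $1/(25m)$.*

*Proof.* Suppose not. The probability that two draws agree is at most the probability of the likeliest list. So each node has a list of probability greater than $1-1/(25m)$.

Any two of these lists occur together in some member of $\Omega$, since each has probability above $\frac12$. Hence the network $a$ formed from all of them has the correct sums $a_{ij}+a_{ji}$ and the correct out-degrees. That is, $a\in\Omega$.

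Let $F$ be a uniformly random balanced set of ties of $a$, and let $x_f=\Pr(f\in F)$. This is a circulation with every $s_v<1/25$. By Lemma 2,

$$H\le\tfrac6{25}L.\tag{9}$$

We will show that $L\le4H$, which contradicts (9) because $L>0$.

*Step 1: every cycle has substantial branching.* Fix a decomposition of each balanced set into cycles. Let $\pi_\gamma$ be the probability that the cycle $\gamma$ appears in the decomposition of $F$. Consider only cycles with $\pi_\gamma>0$, and write $p(\gamma)=\prod_{f\in\gamma}p_f$. Since $\sum_{\gamma\ni f}\pi_\gamma=x_f$,

$$\sum_\gamma\pi_\gamma\log\{1/p(\gamma)\}=H.\tag{10}$$

Adding $\gamma$ is a bijection from the balanced sets that contain none of its ties to those that contain all of them. These two events therefore have the same probability, which is less than $1/25$.

In every other case, there is a node where $F$ contains the entering tie of $\gamma$ but not the leaving one. By balance, $F$ then contains some other tie leaving that node. Writing $v(f)$ for the node that $f$ leaves, a union bound gives

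$$\sum_{f\in\gamma}(s_{v(f)}-x_f)\ge\tfrac{23}{25}.$$

This has two consequences. First, $\log\{1/p(\gamma)\}\ge\sum_{f\in\gamma}(1-p_f)\ge23$. Second, for $f\in\gamma$,

$$H_{v(f)}\ge x_f(1-p_f)=p_f\,(s_{v(f)}-x_f)\ge p(\gamma)\,(s_{v(f)}-x_f).$$

Together they give $\sum_{v\in\gamma}H_v\ge\frac{23}{25}p(\gamma)\ge p(\gamma)^2$.

*Step 2: branching bounds the entropy.* Put $u_\gamma=p(\gamma)\sum_{v\in\gamma}H_v$, so that $u_\gamma\ge p(\gamma)^3$. Consider the Markov chain with transition probabilities $p_f$, started at $v$. The numbers $p(\gamma)$ for cycles through $v$ are probabilities of disjoint events for this chain, so they sum to at most $1$. Hence $\sum_\gamma u_\gamma\le H$.

The set $F$ has entropy $L$, and is determined by which cycles appear in its decomposition. Using subadditivity of entropy, then $\log(et)\le t$, then (10),

$$L\le\sum_\gamma\pi_\gamma\log\frac e{\pi_\gamma}\le\sum_\gamma\Big(\pi_\gamma\log\frac1{u_\gamma}+u_\gamma\Big)\le3H+H.\qquad∎$$

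### Proof of Theorem 2

We prove a slightly stronger statement, whose second part is needed for Theorem 4. Theorem 2 follows from its first part and Theorem 1(a).

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, $N\ge2$, and all $o_i\le m$.*

*(a) If all $d_i\le\Delta$, then $\Pr(V<cL\mid T)\le C/L$.*

*(b) If $L\ge c_0n$ and $\sum_id_i^2\le C_0n$, then $\Pr(V<cn\mid T)\le C/n$.*

*The constants $c,C>0$ depend only on $m$, $\sigma$ and the constants in the hypotheses.*

*Proof.* Condition on $T$ throughout.

*Step 1: the procedure takes many steps.* Fix the random numbers of the selection rule. The revelation of lists is then a decision tree with $N$ equally likely leaves, and a query to node $i$ has at most $2^{d_i}$ answers. By induction on the tree,

$$\sum_{\text{leaves}}2^{-\sum_kd_{i_k}}\le1.$$

So at most $2^L$ leaves have $\sum_kd_{i_k}\le L$. This event has probability at most $2^L/N\le e^{-L/4}$.

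Outside it, $K\ge k_*$. In case (a) we take $k_*=L/\Delta$. In case (b) we take $k_*=L^2/\sum_id_i^2\ge c_0^2n/C_0$, using the Cauchy–Schwarz inequality.

*Step 2: many pairs of lists differ.* Given $T$, revealing a node's list fixes all ties at that node. After deleting the revealed nodes, $\Omega_{k-1}$ is therefore the class $\Omega$ of a smaller network with out-degrees at most $m$.

By Lemma 3, each step has $S_{i_k}\ne S_k'$ with conditional probability at least $p=1/(50m)$. Let $K'$ count these steps. Compare the first $\lceil k_*\rceil$ steps with independent Bernoulli($p$) trials, counting steps after $K$ as successes. Step 1 and the Chernoff bound give

$$\Pr(K'<pk_*/2)\le e^{-L/4}+e^{-pk_*/8}.\tag{11}$$

*Step 3: different lists give different exposures.* Given $(U,T)$, the law of the whole run of the procedure depends only on $T$. So given $T$, the run is independent of $X$, and we may condition on it.

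Assign each of the $K'$ steps to the largest index $j$ in the symmetric difference of its two lists. Let $n_j$ count the steps assigned to $j$, and let $W_j$ be the sum of their $Z_k^2$. Each such $i_k$ is joined to $j$ by a one-way tie, so $n_j\le d_j$.

The variable $W_j$ is a function of $X_1,\dots,X_j$ and lies in $[0,n_j]$. In each of its terms $Z_k$, the coefficient of $X_j$ is $\pm1/o_{i_k}$. Assumption 2 therefore gives

$$\mathbb E[W_j\mid X_1,\dots,X_{j-1}]\ge n_j\sigma^2/m^2.$$

Subtracting these conditional means from $V=\sum_jW_j$ leaves a martingale with variance at most $\sum_jn_j^2$. By Chebyshev's inequality,

$$\Pr\Big(V<\frac{\sigma^2K'}{2m^2}\ \Big|\ \text{run}\Big)\le\frac{4m^4\sum_jn_j^2}{\sigma^4K'^2}.$$

In case (a), $\sum_jn_j^2\le\Delta K'$. In case (b), $\sum_jn_j^2\le C_0n$. Combining this with (11) proves both claims. ∎

### Proof of Theorem 3

*Step 1: reduction to a representation problem.* Fix $a\in\Omega$. Let $A$ be uniform on $\Omega$ and independent of $X$, and put

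$$u_i(A)=\bar X(S_i(A))-\bar X(S_i(a)).$$

Suppose we have vectors $\mathbf v_r\in\mathbb R^n$ and widths $\lambda_r>0$, which may depend on $T$ and $X$ but not otherwise on $A$, such that

$$u(A)=\sum_rt_r(A)\,\mathbf v_r\quad\text{for all }A\in\Omega,\qquad\sum_r\lambda_r|\mathbf v_r(i)|\le\tfrac14\quad\text{for all }i.$$

Call $\mathcal C=\mathbb E\sum_rt_r(A)^2/\lambda_r^2$ the **cost** of this representation.

Draw independent variables $\zeta_r$, independently of $A$, with densities $f_r(t)=\lambda_r^{-1}\cos^2(\pi t/2\lambda_r)$ on $[-\lambda_r,\lambda_r]$. Put $G=\sum_r\zeta_r\mathbf v_r$. For $\beta\in\{0,\delta\}$, where $\delta\le\frac14$, define

$$y_i(S)=\tfrac12+G_i+\beta\{\bar X(S)-\bar X(S_i(a))\}.$$

Both models are linear, have outcomes in $[0,1]$, and satisfy Assumption 1.

Given $(A,X)$, the observed outcomes in the second model are those of the first with each $\zeta_r$ shifted by $\delta t_r(A)$. A shift by $t$ satisfies

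$$\int\Big(\sqrt{f_r(s)}-\sqrt{f_r(s-t)}\Big)^2ds\le t^2\int\Big\{\big(\sqrt{f_r}\big)'\Big\}^2=\frac{\pi^2t^2}{4\lambda_r^2}.$$

This squared Hellinger distance is subadditive over products, and bounds the squared total variation distance. So the two laws of $(A,X,Y)$ are within total variation $\delta\sqrt{3\mathcal C}$.

Take $\delta=\min\{\frac14,(12\mathcal C)^{-1/2}\}$. The distance is then at most $\frac12$, so every estimator errs by at least $\delta/2$ with probability at least $\frac14$ in one of the two models.

Three cases are now immediate.

- If $N=1$, then $u=0$ and the cost is zero.
- The coordinate vectors, with widths $\frac14$, have cost at most $16n$.
- If $m=1$, the $z$ cycles are node-disjoint and $N=2^z$. For each cycle, use the change in exposures caused by reversing it, with width $\frac14$. The cost is at most $16z$.

It remains to find, in general, a representation whose cost is at most a constant times $L\{\log\min(n,N)\}^3$.

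*Step 2: reversals mostly follow fixed paths.* Let $F$ be the balanced set whose reversal turns $a$ into $A$, and let $x_f=\Pr(f\in F)$. This circulation has $s_v\le m$.

At each node with $s_v>0$, select one leaving tie and one entering tie with the largest values of $x_f$. Call a tie **heavy** if it is selected at both ends, and **light** otherwise. The heavy ties form node-disjoint paths and cycles.

Since $\log(1/p_f)\ge1-p_f$, we have $H_v\ge s_v-\max_{f\text{ leaving }v}x_f$. By Lemma 2, the ties not selected at the node they leave have total mass at most $6mL$. Reversing every tie preserves the number of balanced sets, so the same bound holds for ties not selected at the node they enter. The number $R$ of light ties in $F$ therefore satisfies

$$\mathbb ER\le12mL.$$

*Step 3: exposure changes are supported on few intervals.* Order the nodes so that each heavy path or cycle occupies consecutive positions, in its own order. If $i$ has heavy ties $i^-\to i\to i^+$, put $b_i=(X_{i^-}-X_{i^+})/o_i$. Otherwise put $b_i=0$.

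Mark the endpoints of the light ties in $F$. There are at most $2R$ marked nodes. Let $I$ be the set of unmarked nodes touched by $F$. By balance, each $i\in I$ has exactly two ties in $F$, namely its entering and leaving heavy ties. So $u_i=b_i$ on $I$, and

$$u(A)=b\,\mathbf 1_I+u',$$

where the product is coordinatewise, $u'$ is supported on marked nodes, and $|u_i'|\le1$.

Consider the components formed by heavy ties within $I$. Some are entire heavy cycles. There are at most $\log_2N$ of these, because any subset of the heavy cycles can be reversed. Every other component is a path whose last node has a marked heavy successor, and different paths have different successors.

Each such path occupies at most two intervals in our ordering. So $I$ is a disjoint union of $J\le4R+\log_2N$ intervals, and $\mathbb EJ\le50mL$.

*Step 4: a dyadic representation.* Cut the ordered nodes at the endpoints of all these intervals, for all $A\in\Omega$. This produces at most $\min(n,\ 1+100mNL)$ cells. Form the dyadic blocks of consecutive cells. They have $h$ levels, where $h\le C\log\min(n,N)$ and $C$ depends only on $m$. Each node lies in at most $h$ blocks, and each interval is a disjoint union of at most $2h$ blocks.

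Use the vector $b\,\mathbf 1_{\mathcal B}$ with width $1/(8h)$ for each block $\mathcal B$, together with the coordinate vectors with width $1/8$. These satisfy the constraint in Step 1. The vector $b\,\mathbf 1_I$ is a sum of at most $2hJ$ distinct block vectors, and $u'$ uses at most $2R$ coordinates. Hence

$$\mathcal C\le128h^3\,\mathbb EJ+128\,\mathbb ER\le C'L\{\log\min(n,N)\}^3.\qquad∎$$

### Proof of Corollary 1

By (2), the number of cycles diverges if and only if $N$ does. If $N\to\infty$, apply Theorem 2 with $\tau=\beta$.

Otherwise $N$ is bounded along a subsequence, and there $\rho$ is bounded away from zero. Apply Theorem 3 with the $X_j$ independent fair coins, which satisfy Assumption 2. ∎

### Proof of Theorem 4

For (a), we condition on $U$ in Steps 1–5. Cycles may be long and hard to count directly. We instead count reversals of short paths, which change a few out-degrees, and show that allowing those changes cannot increase the count by much.

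*Step 1: notation.* Let $r_i=\sum_jw_{ij}$, $P_{ij}=w_{ij}/r_i$ and $\mu_i=r_i/\sum_jr_j$. By symmetry of $w$, the distribution $\mu$ is stationary for $P$. By (6), $1/(Bn)\le\mu_i\le B/n$ and $P_{ij}\le\varepsilon$.

Put $\theta'=\theta/(2B)$. Let $h\ge64B/\theta'$ be a large integer, to be fixed in Step 3, and let $\delta=h^{-4}$. Then choose $\varepsilon$ so small that, with $\eta=m^2\varepsilon<1$,

$$(1-\eta)^{h+1}\ge\tfrac12,\qquad h^2\varepsilon\le\theta'/2.$$

The list $S_i$ has the law of $o_i$ independent draws from $P_{i\cdot}$, conditioned to be distinct. Union bounds over coincidences give, for $j\ne j'$,

$$\frac{\Pr(j\in S_i)}{o_i}\le\frac{P_{ij}}{1-\eta},\qquad\frac{\Pr(j\in S_i,\ j'\notin S_i)}{o_i}\ge(1-\eta)P_{ij},\qquad\Pr(j'\notin S_i)\ge1-\eta.\tag{12}$$

Let $E_{i,k}=\sum_{|S|=k}\prod_{j\in S}w_{ij}$. Then $k!\,E_{i,k}/r_i^k$ is the probability that $k$ draws are distinct. Hence $E_{i,o_i}\ge1/(2\,m!)$ and $\sum_kE_{i,k}\le e^B$.

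*Step 2: a relaxed count.* For any set $F$ of one-way ties, let $\operatorname{def}(F)$ be the sum over nodes of the absolute difference between the numbers of entering and leaving ties of $F$. Define

$$\Xi=\sum_F\delta^{\operatorname{def}(F)}=\sum_{a:\ a+a^\top=A+A^\top}\ \prod_i\delta^{\,\left|\,|S_i(a)|-o_i\right|}.$$

This is a function of $T$, and $\Xi\ge1$.

The product $\prod_{i,j}w_{ij}^{a_{ij}}$ depends only on $a+a^\top$. The probability of a value of $T$ is $N$ times this product, divided by $\prod_iE_{i,o_i}$. So the factor $N$ cancels in $\mathbb E[\Xi/N]$. Extending the resulting sum to all networks gives

$$\mathbb E\Big[\frac\Xi N\Big]\le\prod_i\frac{\sum_k\delta^{|k-o_i|}E_{i,k}}{E_{i,o_i}}\le(1+2\,m!\,e^B\delta)^n.$$

Put $C_1=1+2\,m!\,e^B$, which does not depend on $h$. By Markov's inequality, with probability at least $1-e^{-\delta n}$,

$$\log N\ge\log\Xi-C_1\delta n.\tag{13}$$

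*Step 3: the relaxed count is large on average.* Call a sequence $\mathsf p=(i_0,\dots,i_h)$ of distinct nodes **eligible** if at least $\theta'h$ of $i_0,\dots,i_{h-1}$ have out-degree at least $2$. If $\mathsf p$ is eligible and is a directed path of one-way ties in $A$, put

$$\nu(\mathsf p)=\mu_{i_0}\prod_{s<h}o_{i_s}^{-1}.$$

Otherwise put $\nu(\mathsf p)=0$. The measure $\nu$ is dominated by the law of the random walk on $A$ that starts from $\mu$ and follows a uniformly chosen nomination at each step. So its total mass is at most $1$. Each path has mass at most $B2^{-\theta'h}/n$.

For the stationary chain $P$, the fraction of the first $h$ nodes with out-degree at least $2$ has mean at least $2\theta'$. It is therefore at least $\theta'$ with probability at least $\theta'$. The chain repeats a node with probability at most $h^2\varepsilon\le\theta'/2$. By (12) and independence of the lists, the expected total mass of $\nu$ is at least $\theta'/4$.

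Let $\chi(\mathsf p)$ be the total $\nu$-mass of paths sharing a node with $\mathsf p$. Stopping each such path at its first visit to $\mathsf p$ gives

$$\chi(\mathsf p)\le\sum_{s=0}^h\ \sum_{j_0,\dots,j_s}\mu_{j_0}\prod_{t<s}\frac{A_{j_tj_{t+1}}}{o_{j_t}}.$$

The inner sum is over distinct nodes, of which $j_s$ lies on $\mathsf p$ and the others do not. The right side uses only lists of nodes outside $\mathsf p$, so it is independent of $\nu(\mathsf p)$. By (12) and stationarity, its mean is at most $2(h+1)^2B/n\le8Bh^2/n$.

Discard the paths with $\chi(\mathsf p)>h^3/n$. By Markov's inequality, the expected mass discarded is at most $8B/h\le\theta'/8$. The remaining mass has mean at least $\theta'/8$ and is at most $1$. So it is at least $\theta'/16$ with probability at least $\theta'/16$.

On that event, choose $k=\lfloor\delta n\rfloor$ node-disjoint paths, one after another, from those remaining. Earlier choices block mass at most $kh^3/n\le1/h\le\theta'/32$. So at each stage there are at least $\theta'n2^{\theta'h}/(32B)$ choices.

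The union $F$ of the chosen paths has $\operatorname{def}(F)=2k$, and determines the paths up to order. Since $k!\le n^k$,

$$\Xi\ge\Big(\frac{\theta'2^{\theta'h}\delta^2}{32B}\Big)^k.$$

Now fix $h$ so large that

$$\frac{\theta'}{16}\Big(\theta'h\log2-8\log h-\log\frac{32B}{\theta'}\Big)\ge C_1+3.$$

Because $\Xi\ge1$ always, we obtain $\mathbb E\log\Xi\ge(C_1+3)\lfloor\delta n\rfloor$.

*Step 4: concentration.* Adding one one-way tie multiplies $\Xi$ by a factor between $1$ and $1+\delta^{-2}$. Changing one list changes at most $2m$ entries of $A$, and each changed entry adds or removes one one-way tie. So $\log\Xi$ changes by at most $2m\log(1+\delta^{-2})$.

By the bounded-differences inequality, $\log\Xi\ge\mathbb E\log\Xi-\delta n$ except with exponentially small probability. Together with (13), this gives $\Pr(\log N\ge\delta n)\to1$.

*Step 5: degrees.* The in-degree $I_j$ is a sum of independent indicators. By (12) and symmetry, its mean is at most $2m\sum_iw_{ij}\le2mB$. So $\mathbb E\sum_jI_j^2=O(n)$.

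Resampling the list of $i$ changes $\sum_jI_j^2$ by at most the sum of $2I_j^{-i}+1$ over $j$ in the old and new lists, where $I_j^{-i}$ omits $i$'s nomination. These variables are independent of both lists and have bounded second moments. The Efron–Stein inequality gives $\operatorname{Var}(\sum_jI_j^2)=O(n)$.

Since $d_j\le m+I_j$, there is a constant $C_0$ with $\Pr(\sum_jd_j^2\le C_0n)\to1$.

*Step 6: conclusion.* The bounds above are uniform in $U$. So $T$ satisfies the hypotheses of Lemma 4(b) with probability tending to one. That lemma gives $\Pr(V\ge c'n)\to1$, and Theorem 1(a) gives the rate.

For the lower bounds, carry out Step 1 of the proof of Theorem 3 separately for each value of $T$, with a common value of $\beta$ and the cost averaged over $T$. This is permitted because $g_i$ may depend on $T$. The coordinate representation has cost at most $16n$, which proves optimality in (a).

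For (b), the cost is at most $16\,\mathbb Ez$. To count cycles of length $k$, choose a starting node, sum over the first $k-1$ transitions, and bound the last transition probability by $B/n$. Each cycle is counted $k$ times, so

$$\mathbb Ez\le\sum_{k=3}^n\frac1k\cdot n\cdot\frac Bn\le B\log n.$$

This gives the stated lower bound. ∎
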